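# Reliable Storage Allocation: Tight Approximation Bounds for the Probability of Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide an erasure-coded file among $n$ independently failing nodes so as to minimize the probability of losing it. Equivalently, we seek the voting weights that minimize the error of $n$ independent experts under a given quota. Earlier algorithms optimize a surrogate or give an additive guarantee, and neither bounds the failure probability relative to the optimum. We determine the best possible ratio up to a factor $n^{o(1)}$. First, we give a randomized polynomial-time algorithm with ratio $O(n/\log n)$, however small the optimum is. Second, we prove that ratio $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even when the quota is confined to an arbitrary prescribed interval. The problem shares the scenario formulation of weighted majority voting, in which a scenario and its complement exclude each other. For a general quota, larger families of scenarios exclude each other. The dimension limits the size of the families that matter, which gives the algorithm. These families can also express arbitrary sparse linear systems, which gives the hardness.

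## 1 Introduction

Storage allocation is a basic design problem in distributed systems. A file of size $\theta<1$ is expanded by an erasure code to size $1$, and the result is divided among $n$ unreliable nodes. The file can be recovered whenever the surviving nodes hold at least $\theta$ in total. The problem was formulated for routing in delay-tolerant networks [1] and later studied for coded storage [2]. Its objective is discontinuous, and equal shares on a subset of nodes need not be optimal even when the nodes are identical.

**Minimizing the Failure Probability:** Reliability is usually measured by the order of magnitude of the failure probability. Ntranos, Caire and Dimakis [3] pose the problem of minimizing it for heterogeneous nodes. They optimize Hoeffding and Chernoff bounds, without a ratio to the optimum. Daskalakis, De, Diakonikolas, Moitra and Servedio [4] obtain additive error $\varepsilon$ in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$ when the survival probabilities are not too small. However, once some node fails with probability below $\varepsilon$, storing everything on it meets that guarantee. It also gives a $(1-\varepsilon)$-approximation of the success probability. To our knowledge, neither an approximation ratio nor an inapproximability result was known for the failure probability. We therefore ask: *how close to the smallest failure probability can an efficient algorithm come?*

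Our starting point is the work of Liu and Etesami [5] on online mixtures of experts. They choose voting weights through a mixed-integer program with one indicator per scenario, and they require that a scenario and its complement never both pass. Their weighting problem is the voting form of storage allocation.

**Key Contributions:**

> **Approximation Algorithm:** We achieve ratio $O(n/\log n)$ in randomized polynomial time, even when the optimum is exponentially small (Theorem 1).

> **Matching Hardness:** Ratio $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Theorem 2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal exponent is therefore $1$.

> **Voting Application:** Both bounds hold for weighted voting. Simple majority has explicit optimal weights, but the hardness already holds for quotas arbitrarily close to one half (Corollary 1).

## 2 Problem Setting

Node $i\in[n]$ survives independently with probability $p_i\in(0,1)$. The $p_i$ and the threshold $\theta\in(0,1)$ are rationals given in binary. An *allocation* is a point of $\Delta=\{w\in\mathbb R^n_{\ge0}:\sum_i w_i=1\}$. For any vector $w$ we write $w(S)=\sum_{i\in S}w_i$, and for a real $t$ we write $t_+=\max(t,0)$.

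**Scenarios:** A *scenario* is the set $S\subseteq[n]$ of failed nodes. It has probability
$$\mu(S)=\prod_{i\in S}(1-p_i)\prod_{i\notin S}p_i .$$

**Failure probability:** Put $\tau=1-\theta$ and define
$$V(w)=\{S:w(S)>\tau\},\qquad F(w)=\mu(V(w)),\qquad \mathrm{OPT}=\min_{w\in\Delta}F(w).$$
An algorithm has *ratio* $\rho$ if it returns $w$ with $F(w)\le\rho\,\mathrm{OPT}$. Since $\mathrm{OPT}\ge\mu([n])$, the quantity $\log(1/\mathrm{OPT})$ is polynomial in the input length. By Sauer's lemma there are at most $2^{(n+1)^2}$ distinct sets $V(w)$.

### 2.1 The Scenario Program

As in [5], let $Z_S\in\{0,1\}$ indicate that scenario $S$ is tolerated. A program of this kind also appears in [1]. The problem becomes
$$\min\ \sum_S\mu(S)(1-Z_S)\quad\text{subject to}\quad w\in\Delta,\quad w(S)\le\tau+1-Z_S\ \text{ for all }S.$$

**Exclusion Constraints:** For a family $R$ of scenarios, let
$$P(R)=\{w\in\Delta:w(S)\le\tau\text{ for all }S\in R\}.$$
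If $P(R)$ is empty, then $\sum_{S\in R}Z_S\le|R|-1$. For $\theta>1/2$ and $R=\{S,S^c\}$, this is the complement constraint of [5].

Under strict simple majority with all $p_i>1/2$, complementary pairs determine the optimum. The log-odds weights, perturbed to break ties, keep the likelier member of every pair [6]. In general, the minimax theorem shows that $P(R)$ is empty exactly when some distribution on $R$ covers every node with probability above $\tau$. Pairs no longer suffice, but the dimension limits how many scenarios can matter at once.

When $P(R)\neq\emptyset$, let $w_R$ be its lexicographically smallest point. Call $S\in R$ *essential* if $S\in V(w_{R\setminus\{S\}})$.

**Lemma 1. Few Essential Scenarios:** If $P(R)\ne\emptyset$, then at most $n-1$ members of $R$ are essential. (Proof in Appendix A.1.)

### 2.2 Access to the Failure Set

Computing $F(w)$ exactly is #P-hard [4]. We use the following form of the approximate knapsack counting technique of Gopalan et al. [7].

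**Lemma 2. Enclosing the Failure Set:** Given rational $w\in\Delta$, one can construct in deterministic polynomial time a read-once branching program accepting a set $V'\supseteq V(w)$ with $\mu(V')\le2F(w)$. In particular, one can test membership in $V'$, compute $\mu(V')$, and sample from $\mu$ conditioned on $V'$. (Proof in Appendix A.2.)

## 3 Approximation Algorithm

The scenario approach to chance constraints [8] draws random scenarios and solves the program that tolerates all of them. Its analysis is the sampling lemma of Clarkson [9] and of Gärtner and Welzl [10]. Repeating until the sample avoids the errors of an optimal solution is also a known device, used for linear equations by Berman and Karpinski [11]. These ideas require about $1/\mathrm{OPT}$ samples, which can be exponentially many here. We solve the sampled program without generating most of the sample.

A *Poisson sample of intensity $\lambda$* gives each scenario $S$ an independent Poisson count of mean $\lambda\mu(S)$, and consists of the scenarios with positive count.

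**Lemma 3. Quality of the Sampled Solution:** Let $R$ be a Poisson sample of intensity $\lambda$. With probability at least $\frac12e^{-\lambda\,\mathrm{OPT}}$, we have $P(R)\neq\emptyset$ and $F(w_R)\le\mathrm{OPT}+2n/\lambda$. (Proof in Appendix A.3.)

**Intuition of Lazy Sampling:** The ellipsoid method only needs one member of $R\cap V(w)$ per query. We split $R$ into independent layers of doubling intensity. If $F(w)$ is small, all of $R\cap V(w)$ can be generated. If $F(w)$ is large, a thin layer already contains a violated scenario.

**Algorithm 1: Lazy Scenario Sampling** (integer parameters $c\ge1$ and $J\ge0$)

1. Put $\lambda_0=1$, $\lambda_j=2^{j-1}$ for $1\le j\le J$, and $\Lambda=(n+1)^2+J+c+2$.
2. Let $R_0,\dots,R_J$ be independent Poisson samples of these intensities, and let $R$ be their union. Generate them only where requested, and remember what has been generated.
3. Run the ellipsoid method to find $w_R$, answering each query $w$ as follows.
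   - If $w\notin\Delta$, return a violated constraint of $\Delta$.
   - Otherwise build $V'$ by Lemma 2, and reveal $R_j\cap V'$ for every $j$ with $\lambda_j\mu(V')\le4\Lambda$.
   - If a revealed scenario lies in $V(w)$, return its constraint. Otherwise accept $w$.
4. Return the allocation found, if any.

**Theorem 1. Approximation Guarantee:** For every integer $1\le c\le n$, a randomized algorithm running in time $e^c\cdot\mathrm{poly}(\text{input length})$ returns, with probability at least $2/3$, an allocation $w$ with
$$F(w)\le\frac{10n}{c}\,\mathrm{OPT}.$$
In particular, ratio $O(n/\log n)$ is achievable in polynomial time.

*Sketch of Proof:* We try every $J$, so that one choice has $2^J\mathrm{OPT}\approx c$. A union bound over the sets $V(w)$ shows that step 3 is an exact separation oracle with high probability. We apply Lemma 3, repeat $O(e^c)$ times, and select a candidate using Lemma 2. (Complete proof in Appendix A.4.)

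## 4 Hardness of Approximation

For an explicit list of linear relations, the minimum number of violations is hard to approximate within almost-polynomial factors [12, 13]. Those results do not transfer directly. In the scenario program every subset is a constraint, and only $n$ numbers determine all $2^n$ costs. We first establish a nearly linear gap for sparse systems, and then realize such systems with a product measure.

### 4.1 Sparse Solutions of Addition Systems

An *addition system* has variables $z_1,\dots,z_N\ge0$. Each equation sets one variable equal to the sum of zero, one or two other distinct variables. Its *size* is the number of variables plus the number of equations. We call $z_1$ the *input*, and call a solution *active* if $z_1>0$.

Our construction uses locally consistent tables in the style of Sherali and Adams [14]. Recovering a witness from sparse tables of evaluations is an idea from OpenAI's polynomial-factor hardness proof for the closest vector problem [15], where the recovery is algebraic. Ours uses the lossless expanders of Guruswami, Umans and Vadhan [16].

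**Lemma 4. Base Gadget:** Fix an integer $C\ge1$. Given a 3-CNF formula $\varphi$ and a sufficiently large power of two $g\ge|\varphi|$, one can construct in time $\mathrm{poly}(g)$ an addition system of size at most $g^{20C+12}$ with the following properties.

- If $\varphi$ is satisfiable, there is an active $0/1$ solution with at most $g^{12}$ nonzero entries.
- Otherwise, every active solution has more than $g^C$ nonzero entries.

(Proof in Appendix A.5.)

We amplify the gap by composing gadgets through an expander, in the spirit of Umans' use of dispersers [17].

**Proposition 1. Nearly Linear Gap:** Fix $\varepsilon\in(0,1)$. Given $\varphi$, one can construct in polynomial time an integer $K\geq|\varphi|$ and an addition system of size at most $K^{1+\varepsilon}$, on $N\ge K$ variables, with the following properties.

- If $\varphi$ is satisfiable, there is a solution with $z_1=1$, all entries at most $K$, and at most $K^\varepsilon$ nonzero entries.
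- Otherwise, every active solution has at least $K$ nonzero entries.

(Proof in Appendix A.6.)

### 4.2 Realization by Independent Nodes

We next replace the equations by a single budget inequality. A *budget system* consists of a finite set $X$, a subset of *paid* elements, and a list $\mathcal E$ of nonempty subsets of $X$ of size at most three, with no triple repeated. A vector $y\in\mathbb R^X$ is *admissible* if
$$y(X)>\sum_{E\in\mathcal E}y(E)_+ .$$
Its *cost* is the number of paid elements $x$ with $y_x>0$.

**Lemma 5. Budget Form:** The system of Proposition 1 can be converted in polynomial time into a budget system with $|X|\ge K$ and $|X|+|\mathcal E|=O(K^{1+\varepsilon})$, with the following properties.

- If $\varphi$ is satisfiable, some $y$ of cost at most $K^\varepsilon$ has $y(X)=1$, $\|y\|_\infty\le2^{N+2}K$, and $y(E)\le0$ for all $E\in\mathcal E$.
- Otherwise, every admissible $y$ has cost at least $K$.

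(Proof in Appendix A.7.)

**Rows and Columns:** Extend each $E\in\mathcal E$ to a *block* $\hat E$ of size four by adding $4-|E|$ new *private* elements. Let $M$ be the total number of elements, counting $X$ and all private ones. The set $B$ of *core nodes* consists of the $4M$ pairs $(x,j)$, where $x$ is an element and $j\in[4]$. A *line* is either a row $\{x\}\times[4]$ or a column $\hat E\times\{j\}$.

The four rows of a block cover the same nodes as its four columns. This identity takes over the role that complementation plays for simple majority.

**Lemma 6. Lines as Exact Ties:** One can compute in polynomial time positive integers $U$ and $(a_i)_{i\in B}$, all bounded by $\mathrm{poly}(M)$, such that $T\subseteq B$ satisfies $a(T)=U$ if and only if $T$ is a line. (Proof in Appendix A.8.)

**Theorem 2. Inapproximability:** Fix $\varepsilon>0$ and a nonempty open interval $I\subseteq(0,1)$. It is NP-hard to approximate $\mathrm{OPT}$ within a factor $n^{1-\varepsilon}$, or to find an allocation with that ratio. This holds even when $\theta\in I$ and all $p_i>1/2$.

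*Sketch of Proof:* The failure odds of node $i$ decrease exponentially in $a_i$. A constant number of additional nodes place the threshold in $I$. The decisive scenarios are then those of one particular total size, and apart from a constant number they correspond to lines. An exclusion constraint forces every good allocation to define an admissible vector, whose cost the failure probability counts. (Complete proof in Appendix A.9.)

**Corollary 1. Supermajority Voting:** Let expert $i$ be correct independently with probability $p_i$. Let a vote succeed when the correct experts have weight strictly above $\theta$, as in [5]. Theorems 1 and 2 hold for the error probability of this vote. In particular, the hardness holds for quotas in $(\frac12,\frac12+\delta)$, for every fixed $\delta>0$. (Proof in Appendix A.10.)

## 5 Conclusion

The failure probability of storage allocation can be approximated within $O(n/\log n)$, and approximating it within $n^{1-\varepsilon}$ is NP-hard. Both bounds also hold for weighted voting with a general quota.

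Our results have some limitations. The algorithm is randomized and relies on the ellipsoid method. The hard instances have exponentially small node failure probabilities, so better ratios may be possible when these are bounded below. For the same reason, the reduction does not rule out an additive FPTAS. Finally, our hard thresholds lie in any prescribed interval, but they are not one fixed constant.

## A Proofs of the Main Results

### A.1 Proof for Lemma 1

Work in the hyperplane $\sum_iw_i=1$, which has dimension $n-1$. The set $C$ of points of $\Delta$ lexicographically smaller than $w_R$ is convex. The set $C$ and the halfspaces $\{w:w(S)\le\tau\}$, $S\in R$, have no common point.

By Helly's theorem, some subfamily of at most $n$ of these sets has no common point. It includes $C$, because $w_R$ lies in every halfspace. Hence some $R'\subseteq R$ with $|R'|\le n-1$ satisfies $C\cap P(R')=\emptyset$. For $S\in R\setminus R'$ we then have $w_{R\setminus\{S\}}=w_R$, so $S$ is not essential. ∎

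### A.2 Proof for Lemma 2

Represent a scenario by the indicator vector $x$ of its survivors. After clearing denominators, $V(w)=\{x:\sum_i v_ix_i\le t_0\}$ for nonnegative integers $v_i,t_0$. For integers $t\le t_0$, let
$$K_i(t)=\Big\{x\in\{0,1\}^i:\sum_{j\le i}v_jx_j\le t\Big\}.$$
We also write $\mu$ for the measure on the first $i$ coordinates. We construct sets $A_i(t)\supseteq K_i(t)$ that increase with $t$, are empty for $t<0$, and satisfy
$$\mu(A_i(t))\le\left(1+\tfrac1{2n}\right)^i\mu(K_i(t)).$$

Take $A_0=K_0$. Given $A_{i-1}$, put $\tilde A_i(t)=\{(x,x_i):x\in A_{i-1}(t-v_ix_i)\}$. For $0\le t\le t_0$, its measure is nondecreasing in $t$ and lies between $\prod_j(1-p_j)$ and $1$.

Using binary search, split this range greedily into maximal intervals on which the measure varies by a factor of at most $1+\frac1{2n}$. There are polynomially many intervals. Let $A_i(t)=\tilde A_i(t')$, where $t'$ is the right endpoint of the interval containing $t$. The stated properties follow by induction.

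The intervals are the states of a read-once branching program for $V'=A_n(t_0)$, and $(1+\frac1{2n})^n\le2$. Its measure and the conditional probabilities needed for sampling are computed by dynamic programming. ∎

### A.3 Proof for Lemma 3

Let $w^*$ be optimal. The event $R\cap V(w^*)=\emptyset$ has probability $e^{-\lambda\,\mathrm{OPT}}$, and we condition on it throughout. Then $w^*\in P(R)$, and the remaining scenarios are still included independently.

For $S\notin V(w^*)$, put $r_S=\Pr[S\in V(w_{R\setminus\{S\}})]$. Independence gives
$$\Pr[S\text{ is essential}]=(1-e^{-\lambda\mu(S)})\,r_S,\qquad \Pr[S\in V(w_R)]=e^{-\lambda\mu(S)}r_S .$$
Since $e^t-1\ge t$, the first probability is at least $\lambda\mu(S)$ times the second. Summing over $S$ and using Lemma 1,
$$\lambda\,\mathbb E\,\mu\big(V(w_R)\setminus V(w^*)\big)\le n .$$
By Markov's inequality, $F(w_R)\le\mathrm{OPT}+2n/\lambda$ with conditional probability at least $1/2$. ∎

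### A.4 Proof for Theorem 1

We use the following result [18, Theorem 6.4.9]. Suppose a polyhedron is defined by inequalities of known bounded encoding length and is given by an exact separation oracle. Then one can optimize a linear function over it, or detect emptiness, in oracle-polynomial time.

The vertices of $P(R)$ have polynomial encoding length. Hence $w_R$ is the unique minimizer of an explicit linear function with rapidly decreasing coefficients. We abort any run that exceeds the corresponding time bound, and discard outputs outside $\Delta$.

**Revealing the sample.** To reveal $R_j$ on $V'$, draw a Poisson number, of mean $\lambda_j\mu(V')$, of independent samples from $\mu$ conditioned on $V'$. Discard those lying in sets on which $R_j$ was revealed earlier, and store the rest. Counts of distinct scenarios are independent, and each query depends only on counts already revealed. The run therefore has the same distribution as if all layers had been drawn in advance.

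All Poisson means used are at most $4\Lambda$. With polynomially many random bits per draw, a run can thus be simulated in polynomial time within total variation distance $e^{-c}/10$.

**Correctness of the oracle.** Let $\mathcal G$ be the event that $R_j$ meets $V(w)$ for all $j$ and $w\in\Delta$ with $\lambda_jF(w)>\Lambda$. A union bound gives
$$\Pr[\mathcal G^c]\le(J+1)\,2^{(n+1)^2}e^{-\Lambda}\le e^{-c}/7 .$$
If a query reveals every layer, its answer is correct. Otherwise, let $j$ be the last layer revealed, which exists because layer $0$ always qualifies. Since $\lambda_{j+1}\le2\lambda_j$, we have $\lambda_j\mu(V')>2\Lambda$, and so $\lambda_jF(w)>\Lambda$. On $\mathcal G$, a violated scenario of $R$ is then found. Thus the oracle is exact on $\mathcal G$.

**Choosing $J$.** Run Algorithm 1 independently $\lceil8e^c\rceil$ times for each $J\ge0$ with $2^J\le c/\mu([n])$. One of these polynomially many values satisfies $c/2<2^J\mathrm{OPT}\le c$. The sample $R$ has intensity $2^J$. By Lemma 3, each run for this value returns $w$ with $F(w)\le(1+4n/c)\,\mathrm{OPT}$ with probability at least
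$$e^{-c}\left(\tfrac12-\tfrac17-\tfrac1{10}\right)\ge e^{-c}/4 .$$
Some run succeeds with probability at least $1-e^{-2}>2/3$. Output the candidate with the smallest estimate $\mu(V')$ from Lemma 2. Its ratio is at most $2(1+4n/c)\le10n/c$. ∎

### A.5 Proof for Lemma 4

**Expander theorem** [16, Theorem 3.3]. *Let $h,m$ be positive integers and let $E$ be irreducible of degree $d$ over $\mathbb F_q$. Identify $\mathbb F_q^d$ with the polynomials of degree below $d$. For $\alpha\in\mathbb F_q$, define*
$$H_\alpha(f)=\big((f^{h^i}\bmod E)(\alpha)\big)_{i=0}^{m-1}\in\mathbb F_q^m .$$
*Then every $T\subseteq\mathbb F_q^d$ with $|T|\le h^m$ satisfies*
$$\sum_\alpha|H_\alpha(T)|\ge\big(q-(d-1)(h-1)m\big)|T| .\tag{1}$$

When $q$ and $h$ are powers of two, each $H_\alpha$ is additive, as observed in [19]. In that case $E$ can be found deterministically in polynomial time [20].

**Long sums.** We freely write equations that set a variable equal to a sum of $\ell$ others. Each is implemented by a balanced binary tree of new variables. This adds $O(\ell+1)$ to the size, and each nonzero term makes at most $\lceil\log_2\ell\rceil$ new variables nonzero.

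**A selection problem.** Use one coordinate of $\mathbb F_2^g$ for each occurrence of a variable in a clause. Each variable gets a list of two vectors: zero, and the indicator of its occurrences. Each clause gets the list of its at most seven satisfying assignments, written on its own coordinates. Add lists $\{0\}$ until there are $g$ lists. Then $\varphi$ is satisfiable exactly when one can select a vector from each list with total sum zero.

Place the lists at the leaves of a complete binary tree. Let $\Sigma_v$ be the set of sums obtainable from the leaves below a vertex $v$. Thus $\varphi$ is satisfiable exactly when $0\in\Sigma_{\rm root}$.

**Hashing and decoding.** Apply (1) with $d=h=g$, $m=C$ and $q=g^5$, viewing $\mathbb F_2^g$ as a subset of $\mathbb F_q^g$. Put $\Omega=\mathbb F_q^C$ and $\eta=1/(4g^2)$. For $g\ge4C$ and uniform $\alpha$,
$$\mathbb E_\alpha|H_\alpha(T)|\ge(1-\eta)|T|\qquad\text{whenever }|T|\le g^C.\tag{2}$$

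Consequently, every distribution $\nu$ with support size at most $g^C$ has decoders $D_\alpha:\Omega\to\operatorname{supp}\nu$ such that
$$\mathbb E_\alpha\Pr_{s\sim\nu}[D_\alpha(H_\alpha s)\ne s]\le\eta.\tag{3}$$
To see this, order the support by decreasing probability. Let $D_\alpha(x)$ be the first element with hash $x$, or an arbitrary support element if there is none. On the set $T_j$ of the first $j$ elements, exactly $|H_\alpha(T_j)|$ elements are decoded correctly. Since $\nu$ is a mixture of the uniform distributions on the sets $T_j$, (2) gives (3).

**The system.** A *table* is an array of nonnegative variables. Its image under a map is obtained by summing over fibres. Write $H_{\alpha\beta}s=(H_\alpha s,H_\beta s)$. Every tree vertex $v$ has a table $P_v^{\alpha\beta}$ on $\Omega^2$ for all $\alpha,\beta\in\mathbb F_q$. We impose the following relations.

1. A leaf $v$ has a table $\nu_v$ on its list, with total $z_1$. Each $P_v^{\alpha\beta}$ is the image of $\nu_v$ under $H_{\alpha\beta}$.
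2. An internal vertex $v$, with children $l,r$, has tables $Q_v^\alpha$ on $\Omega^2$ and $Q_v^{\alpha\beta}$ on $\Omega^4$. Writing points of $\Omega^4$ as $(x,y,x',y')$, the images of $Q_v^{\alpha\beta}$ under
$$(x,y),\quad(x',y'),\quad(x,x'),\quad(y,y'),\quad(x+y,\,x'+y')$$
are, respectively, $Q_v^\alpha$, $Q_v^\beta$, $P_l^{\alpha\beta}$, $P_r^{\alpha\beta}$ and $P_v^{\alpha\beta}$.
3. Each $P_{\rm root}^{\alpha\beta}$ vanishes outside $(0,0)$.

There are $O(gq^2)=O(g^{11})$ tables and relations between tables. The size is $O(g^{11}|\Omega|^4)\le g^{20C+12}$.

**Completeness.** Given a selection with sum zero, put a single $1$ in each table. It is placed at the selected vector or at the hashes of the relevant partial sums. Including the summation trees, $O(Cg^{11}\log g)\le g^{12}$ variables are nonzero, and all of them equal $1$.

**Soundness.** Take an active solution with at most $g^C$ nonzero entries. Scale it so that $z_1=1$, making every table a probability distribution. Define $e_0=0$ and $e_i=4e_{i-1}+8\eta$. We claim that each vertex $v$ of height $i$ has a distribution $\nu_v$ on $\Sigma_v$, with support size at most $g^C$, such that
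$$\mathbb E_{\alpha,\beta}\,d_{\rm TV}\big(P_v^{\alpha\beta},H_{\alpha\beta}\nu_v\big)\le e_i.\tag{4}$$

This holds at the leaves. For an internal vertex, take decoders $D^l_\alpha,D^r_\alpha$ for $\nu_l,\nu_r$, and draw $(x,y,x',y')\sim Q_v^{\alpha\beta}$. Call the draw *good* if there are $s,t$ with
$$(x,x')=H_{\alpha\beta}s,\quad D^l_\alpha x=D^l_\beta x'=s,\qquad (y,y')=H_{\alpha\beta}t,\quad D^r_\alpha y=D^r_\beta y'=t.$$
By (3) and the induction hypothesis, the probability of a bad draw, averaged over $\alpha,\beta$, is at most $f=2e_{i-1}+4\eta$.

Let $\nu^\alpha$ be the law of $D^l_\alpha x+D^r_\alpha y$ for $(x,y)\sim Q_v^\alpha$. It is supported on $\Sigma_v$. Its support is no larger than that of $Q_v^\alpha$, so it has size at most $g^C$.

On a good draw, the sums decoded with $\alpha$ and with $\beta$ both equal $s+t$. By additivity, $(x+y,x'+y')=H_{\alpha\beta}(s+t)$. Hence
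$$\mathbb E_{\alpha,\beta}\,d_{\rm TV}(\nu^\alpha,\nu^\beta)\le f,\qquad \mathbb E_{\alpha,\beta}\,d_{\rm TV}\big(P_v^{\alpha\beta},H_{\alpha\beta}\nu^\alpha\big)\le f.$$
Choose $\beta_0$ with $\mathbb E_\alpha d_{\rm TV}(\nu^\alpha,\nu^{\beta_0})\le f$, and set $\nu_v=\nu^{\beta_0}$. The triangle inequality gives (4) with $2f=e_i$.

The root has height $\log_2g$, so its error is at most $3g^2\eta=3/4$. Applying (2) to $\{0,s\}$ shows that $\Pr_\alpha[H_\alpha s=0]\le2\eta$ for every $s\neq0$. If $0\notin\Sigma_{\rm root}$, relation 3 therefore makes the left side of (4) at least $1-2\eta>3/4$. This is a contradiction, so $\varphi$ is satisfiable. ∎

### A.6 Proof for Proposition 1

Put $C=\lceil30/\varepsilon\rceil$ and $c_0=20C+12$. Choose a constant integer $r\ge1$ such that $m=Cr$ satisfies $c_0+3\le\varepsilon m$. Take $g=O(|\varphi|)$ as in Lemma 4, large enough for the estimates below, and set $K=g^m$.

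Apply (1) again, now with $h=g$, $d=m+1+c_0$ and $q=\kappa g$, where $\kappa>dm$ is a constant power of two. Join each $f\in\mathbb F_q^d$ to the $q$ points $(\alpha,H_\alpha f)$ of $\mathbb F_q^{m+1}$. Every set $T$ of at most $K$ left vertices has at least $|T|$ neighbours.

**The system.** Build layers $0,\dots,r$ of copies of the base gadget. Layer $0$ has one copy, whose input is the input of the whole system. Each later layer has one copy per right vertex.

The gadgets of a layer have at most $q^{m+1}g^{c_0}\le q^d$ variables, which we identify with distinct left vertices. The input of each copy in layer $i+1$ is required to equal the sum of its neighbours in layer $i$. There are at least $K$ variables, and the size is
$$O(q^{m+2}g^{c_0})\le g^{m+c_0+3}\le K^{1+\varepsilon}.$$

**Completeness.** In each copy, multiply the $0/1$ solution of Lemma 4 by the value of the input. All values are integers. The total input of a layer grows by a factor of at most $qg^{12}\le g^{14}$ from one layer to the next. Hence every entry, and the number of active copies in any layer, is at most $g^{14r}\le K$. Including the summation trees, the number of nonzero entries is
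$$O\big(g^{14r}\cdot g^{12}\cdot q\log g\big)\le g^{30r}\le K^\varepsilon .$$

**Soundness.** Suppose $\varphi$ is unsatisfiable. In an active solution, let $n_i$ count the active copies in layer $i$. Then $n_0=1$, and layer $i$ has at least $g^Cn_i$ positive gadget variables. Nonnegativity and expansion give $n_{i+1}\ge\min(g^Cn_i,K)$. Therefore $n_r\ge K$. ∎

### A.7 Proof for Lemma 5

Write each equation as two inequalities with right side zero, add $-z_j\le0$ for all $j$, and remove repetitions. Call these the *original inequalities*. Introduce variables $t_i,t_i'$ for $0\le i\le N+1$, with the *chain inequalities*
$$t_{i-1}+t'_{i-1}-t_i\le0,\qquad t_{i-1}+t'_{i-1}-t'_i\le0\qquad(1\le i\le N+1),$$
$$t_{N+1}+t'_{N+1}-z_1\le0 .$$

Let $X$ contain elements $v^+,v^-$ for every variable $v$, and one further element $o$. The paid elements are the $z_j^+$. The list $\mathcal E$ contains:

- for each inequality, the set containing $v^+$ for each coefficient $+1$ and $v^-$ for each coefficient $-1$;
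- the sets $\{o,t_0^-\}$ and $\{o,(t'_0)^-\}$, which represent two further chain inequalities $1-t_0\le0$ and $1-t'_0\le0$;
- two copies of each pair $\{v^+,v^-\}$.

**Completeness.** Multiply the solution of Proposition 1 by $2^{N+2}$, and put $t_i=t'_i=2^i$. Set $y_{v^\pm}=\pm v$ and $y_o=1$. This vector has all the stated properties.

**Soundness.** Let $y$ be admissible, and put $\sigma_v=y_{v^+}+y_{v^-}$. Let $\mathcal E'$ be the list without the pairs $\{v^+,v^-\}$. Since $2\sigma_+-\sigma=|\sigma|$, admissibility reads
$$y_o>\sum_v|\sigma_v|+\sum_{E\in\mathcal E'}y(E)_+ .\tag{5}$$
Scale so that $y_o=1$, and give each variable $v$ the value $y_{v^+}$. The inequality represented by $E$ is violated by at most
$$y(E)_++\sum_{v^-\in E}|\sigma_v|<1.$$

No element $v^-$ occurs in two chain inequalities. By (5), their violations therefore total less than $1$. Before violations are subtracted, $t_i+t'_i$ is at least $2$ at the start and at least doubles at each step. Each violation is multiplied by at most $2^{N+1}$ along the chain. Hence
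$$z_1>2^{N+2}-2^{N+1}=2^{N+1}.$$

Let $T=\{j:z_j>0\}$, whose size is the cost of $y$. Consider the linear program in $(z',\delta)$ that minimizes $\delta\ge0$ subject to $z'_1\ge1$, to $z'_j\le0$ for $j\notin T$, and to the original inequalities with right side $\delta$. The point $z/z_1$ shows that its optimum is below $2^{-(N+1)}$.

The feasible region contains no line, so the optimum is attained at a vertex. Each constraint has an integer right side and at most four nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, the optimum is a rational with denominator at most $2^{N+1}$. It is therefore zero.

Thus the addition system has an active solution supported in $T$. If $\varphi$ is unsatisfiable, then $|T|\ge K$. ∎

### A.8 Proof for Lemma 6

In each block, designate one private element as *closing*. Call all other elements *free*. Assign distinct standard basis vectors $e_x$ to the free elements. Assign to a closing element $x$ the vector $e_x$ equal to minus the sum of the other three vectors in its block.

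No two blocks have the same three free elements, so all these vectors are distinct. Moreover, a nonempty set of at most four elements has vector sum zero only if it is a block. Indeed, summing coordinates shows that it contains three free elements for each closing element. It thus has exactly one closing element, which determines the other three.

Let $f_1,f_2,f_3$ be the standard basis of $\mathbb Z^3$, and let $f_4=-f_1-f_2-f_3$. Assign $e_x\otimes f_j$ to node $(x,j)$. For a set $T$ of four nodes, put $s_j=\sum_{(x,j)\in T}e_x$. The vectors of $T$ sum to zero exactly when $s_1=s_2=s_3=s_4$.

Every line satisfies this condition. Conversely, suppose it holds. If $T$ uses all four indices $j$, then $T$ is a row, because the $e_x$ are distinct. Otherwise all $s_j$ vanish, so $T$ is a column.

There are at most $|B|^4$ nonzero sums of four nodes. Choose an integer linear functional that vanishes on none of them, by fixing its coefficients one at a time in $\{0,\dots,|B|^4\}$. This is possible because each sum forbids at most one value, at its last nonzero coordinate.

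Let $\pi_i$ be the value of the functional at node $i$. Set
$$\Gamma=1+\sum_i|\pi_i|,\qquad a_i=\Gamma+\pi_i,\qquad U=4\Gamma .$$
Then $a(T)=U$ holds exactly when $|T|=4$ and $\pi(T)=0$, that is, when $T$ is a line. ∎

### A.9 Proof for Theorem 2

We prove hardness within $n^{1-3\varepsilon}$ for every $\varepsilon\in(0,1/3)$, which is equivalent. Apply Proposition 1 and Lemmas 5 and 6. The rows partition $B$, so $a(B)=MU$. Fix integers $k,L$ with $2\le k\le L-2$ and $1-k/L\in I$. By padding $\varphi$, we may assume that $K$, and hence $M$, exceeds any required constant.

**Nodes.** Add to $B$ a total of $L-2$ *heavy* nodes of size $a_i=MU$, and one *apex* of size $(M+1)U$. Then $K\le n=O(K^{1+\varepsilon})$. Put
$$A=(kM+1)U,\qquad W=a([n])=(LM+1)U .$$
Call $S$ a *tie* if $a(S)=A$. Reducing modulo $MU$ and using Lemma 6, the ties are exactly:

1. a line together with $k$ heavy nodes;
2. the apex together with $k-1$ heavy nodes;
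3. the apex and all of $B$, together with $k-2$ heavy nodes.

**Probabilities.** Let $b_i$ equal $1$ on rows of paid elements, $2$ on the other rows of $X$, and $-3$ on private rows. Let it equal $0$ on heavy nodes and $-2n$ on the apex. Define
$$\ell_i=(5n+5)a_i+b_i>0,\qquad \frac{1-p_i}{p_i}=2^{-n\ell_i}.$$
These probabilities exceed $1/2$. They have polynomial encoding length because the $a_i$ are polynomially bounded. Put
$$\gamma=2^{-n((5n+5)A+4)}\prod_ip_i .$$
We have $\mu(S)=2^{-n\ell(S)}\prod_ip_i$ and $b(S)\ge-5n$. This gives three classes of scenarios.

- A type 1 tie using a paid row has $b(S)=4$, so $\mu(S)=\gamma$.
- A type 1 tie using an unpaid row of $X$ has $\mu(S)\le2^{-n}\gamma$. So does every scenario with $a(S)>A$. Together, these *negligible* scenarios have probability at most $\gamma$.
- Every other tie has $b(S)\le3$, so $\mu(S)\ge2^n\gamma$. We call these ties *compulsory*. They comprise types 2 and 3, and type 1 with a column or a private row.

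**Threshold.** Let $\delta=(L+|X|2^{N+2}K)^{-1}$, and set
$$\tau_0=\frac AW,\qquad \tau_1=\frac{A+k\delta}{W+L\delta},\qquad \tau=\frac{\tau_0+\tau_1}2 .$$
Then $k/L<\tau_1<\tau<\tau_0=k/L+O(1/M)$. Hence $\theta=1-\tau$ lies in $I$.

**Completeness.** Suppose $\varphi$ is satisfiable, and take $y$ from Lemma 5. Let $u$ equal $y_x/4$ on the row of $x\in X$, zero on private rows, and $1$ on the heavy nodes and the apex. Then $u(B)=1$, $u([n])=L$ and $\delta\|u\|_1\le1$. Therefore
$$w=\frac{a+\delta u}{W+L\delta}\in\Delta .$$

If $w(S)\ge\tau$, then $a(S)+\delta u(S)>A+k\delta$. So either $a(S)>A$, or $S$ is a tie with $u(S)>k$. Ties of types 2 and 3 have $u(S)=k$. A private row has $u$-sum zero, and a column of $\hat E$ has $u$-sum $y(E)/4\le0$. Thus $S$ is negligible or uses the row of a paid element with $y_x>0$. It follows that
$$F(w)\le\mu\{S:w(S)\ge\tau\}\le\left(\binom{L-2}{k}K^\varepsilon+1\right)\gamma.\tag{6}$$

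**Soundness.** Suppose some $w\in\Delta$ has $F(w)<K\gamma$. Since $K\le2^n$, every compulsory tie satisfies $w(S)\le\tau$. Let $\bar w$ be the average weight of a heavy node, let $s$ be the weight of the apex, and put $\xi=\tau-k\bar w$. Averaging over the choices of heavy nodes gives
$$s\le\bar w+\xi,\qquad s+w(B)\le2\bar w+\xi,\tag{7}$$
and $w(T)\le\xi$ for every column or private row $T$.

We claim that $w(B)>M\xi$. This is the exclusion constraint: the rows cannot all be tolerated together with the ties of types 2 and 3. If the claim failed, (7) would also give $s+w(B)\le\bar w+(M+1)\xi$. Combine this bound and the second bound of (7) with weights $\zeta=(L-k)/(kM+1)\in[0,1]$ and $1-\zeta$. We obtain
$$1=(L-2)\bar w+s+w(B)\le(L-\zeta)\bar w+(1+\zeta M)\xi=\frac{k\bar w+\xi}{\tau_0}=\frac\tau{\tau_0}<1,$$
a contradiction.

For $i\in B$, put $u_i=w_i-\xi/4$. Then $u(B)>0$, while all columns and private rows have nonpositive $u$-sum. Let $y_x$ be the $u$-sum of the row of $x\in X$, and let $r_E\le0$ be the total $u$-sum of the private rows of $\hat E$.

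Summing the four columns of $\hat E$ gives $y(E)+r_E\le0$. Hence $r_E\le-y(E)_+$, and
$$0<u(B)=y(X)+\sum_Er_E\le y(X)-\sum_Ey(E)_+ .$$
So $y$ is admissible.

If a paid element has $y_x>0$, its row has weight above $\xi$. Together with the $k$ heavy nodes of largest weight, it forms a scenario in $V(w)$ of probability $\gamma$. These scenarios are distinct, so $y$ has cost below $K$. By Lemma 5, $\varphi$ is satisfiable.

**The gap.** Unsatisfiable formulas give $\mathrm{OPT}\ge K\gamma$, while satisfiable ones give (6). The ratio of the two bounds is $\Omega(K^{1-\varepsilon})$, which exceeds $2n^{1-3\varepsilon}$ for large $K$. An approximation of $\mathrm{OPT}$ within $n^{1-3\varepsilon}$ therefore decides satisfiability. So does an allocation with that ratio, since Lemma 2 estimates its failure probability within a factor of two. ∎

### A.10 Proof for Corollary 1

The error of the strict vote is $F^{\ge}(w)=\mu\{S:w(S)\ge\tau\}\ge F(w)$. Inequality (6) already bounds $F^{\ge}$ from above, and the soundness argument bounds $F$ from below. The hardness proof therefore applies unchanged.

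For the algorithm, let $R^*$ be the family of scenarios in which an optimal strict vote succeeds. The linear program
$$\max\{\eta:\ w\in\Delta,\ w(S)\le\tau-\eta\text{ for all }S\in R^*\}$$
has a positive optimum, which is finite because $\emptyset\in R^*$. By Cramer's rule, this optimum is at least some $\eta_0\in(0,\tau)$ of polynomial encoding length, computable from $n$ and $\tau$ alone.

The storage optimum at threshold $\theta+\eta_0$ is thus at most $\min_wF^{\ge}(w)$. Conversely, the failure probability of any allocation $w$ at that threshold is at least $F^{\ge}(w)$. Applying Theorem 1 at threshold $\theta+\eta_0$ gives the claimed ratio. ∎
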